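# How early can a portfolio be chosen? Lower bounds for the first stage of portfolio-based algorithm selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio-based algorithm selection has two stages: choose $\kappa$ parameter settings, then train a selector that assigns one of them to each instance. Balcan, Sandholm, and Vitercik bounded the number of training instances that suffices for both stages together. We ask how far that number can be reduced for the first stage alone, if the selector can later be trained without limit. We study selectors that read a feature with $d$ possible values, and performance that is piecewise constant in the parameter with at most $t$ pieces.

Suppose that some portfolio and selector have perfect performance. Fix $\kappa$ and $t$, let $d$ grow, and give the first stage $d^\beta$ instances, where $1-\frac1L<\beta<1-\frac1{L+1}$ for an integer $L$. We prove that, up to a factor $O(L)$, the best performance that can be guaranteed is $1/\min\{\kappa,t\}$ for $L=1$ and $\max\{\kappa^{-1/L},t^{-1/(L-1)}\}$ for $L\ge2$. The learning curve of the portfolio is thus a staircase. If the best selector may fail on a small fraction of instances, the steps disappear: for fixed $\kappa$ and $t$, no method guarantees more than $O(1/\min\{\kappa,t\})$ from $o(d/\log d)$ instances.

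## 1 Introduction

A solver with a tunable parameter is often deployed with a *portfolio* of parameter settings and a *selector* that picks one of them from the features of the input. Both are learned from sample instances, and the portfolio is usually fixed first. Balcan, Sandholm, and Vitercik [2] gave the first generalization guarantees for this procedure. If the portfolio has size $\kappa$, the selectors have Natarajan dimension $\bar d$, and performance has $t$ constant pieces as a function of the parameter, they show that $\tilde O(\bar d+\kappa\log t)$ instances suffice for constant accuracy. They also show that this is tight up to logarithmic factors.

That bound pays for the portfolio and the selector together, but the two stages need not use the same amount of data. In the experiments of [2], the portfolio is chosen from 1,000 instances and the selector is trained on as many as 200,000. It is tempting to think that the term $\bar d$ belongs only to the second stage. Indeed, the first stage in [2] scores a portfolio by the performance of an oracle that always picks its best member, and this score does not involve the selector. However, the end-to-end guarantee of [2] subtracts the gap between the selector and the oracle, and a poorly chosen portfolio can make this gap close to 1.

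We determine how much of the dependence on the selector can be removed from the first stage. We score a portfolio by the best selector it admits, and we allow any method of choosing it. Our selectors are lookup tables on a feature with $d$ values, so $\bar d\le d$.

Our main result concerns the *realizable* case, in which some portfolio and selector have performance 1. For fixed $\kappa,t$ and large $d$, the best expected performance that can be guaranteed from $d^\beta$ instances is as follows, up to a factor $O(L)$ in row $L$.

| Exponent $\beta$ | Performance |
|---|---|
| $0<\beta<1/2$ | $\max\{\kappa^{-1},\,t^{-1}\}$ |
| $1/2<\beta<2/3$ | $\max\{\kappa^{-1/2},\,t^{-1}\}$ |
| $2/3<\beta<3/4$ | $\max\{\kappa^{-1/3},\,t^{-1/2}\}$ |
| $1-\frac1L<\beta<1-\frac1{L+1}$, $L\geq 2$ | $\max\{\kappa^{-1/L},\,t^{-1/(L-1)}\}$ |

The three sources of complexity identified in [2] play different roles here. The complexity of the selector determines the exponents at which the steps occur, while $\kappa$ and $t$ determine their heights. When $\min\{\kappa,t\}$ is large, reaching a constant performance level takes $d^{\,1-\Theta(1/\log\min\{\kappa,t\})}$ instances. The portfolio can therefore be learned with polynomially fewer instances than its selector, but the saving in the exponent vanishes as $\kappa$ and $t$ grow.

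Even this saving depends on realizability. Without it, the performance $\Theta(1/\min\{\kappa,t\})$, which is available from $O(\kappa\log(2\kappa t))$ instances, cannot be improved until the sample size is of order $d/\log d$, for fixed $\kappa$ and $t$. The first stage alone then requires the full dependence on $d$ in [2], up to logarithmic factors.

**Additional related research.** Gupta and Roughgarden [4] studied selectors over a finite set of features, without a limit on the portfolio. The difference between oracle scores and the performance of trained selectors has been examined empirically [8, 13].

The closest theoretical work estimates the value of the best predictor or policy without learning it. Kong and Valiant [6] and Kong, Valiant, and Brunskill [7] do so with sublinear samples in linear models, and exponents of the form $1-1/L$ appear in their bounds for unknown covariance. Lee et al. [9] give linear lower bounds for general linear contextual bandits. Blais, Ferreira Pinto, and Harms [3] give lower bounds of order $d/\log d$ for testing many classes of VC dimension $d$. Hardness of estimating a value does not by itself prevent finding a good portfolio, and these results do not address the limits $\kappa$ and $t$. We know of no earlier bounds for the first stage alone that account for the selector.

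We use several known tools. Matching the moments of Poisson mixtures, and the resulting rate $d/\log d$, come from support size estimation [10, 12]. Our use of polynomials follows Shamir's secret sharing [11]. The leftmost-point argument in our upper bound is familiar from fractional Helly theorems and the piercing of multiple intervals [1, 5].

## 2 Problem formulation and road map

**Notation.** As in [2], $\mathcal Z$ is a set of instances, $\mathcal D$ is an unknown distribution on $\mathcal Z$, and $u_\rho(z)\in[0,1]$ is the performance of parameter $\rho\in\mathbb R$ on instance $z$. Larger values are better. For every $z$, the line splits into at most $t$ intervals, called *pieces*, on which the *dual function* $\rho\mapsto u_\rho(z)$ is constant. We assume measurability throughout.

There is a feature map $\phi:\mathcal Z\to[d]$. The class $\mathcal F$ consists of all selectors $z\mapsto\tau(\phi(z))$, where $\tau:[d]\to\mathbb R$ takes at most $\kappa$ values. Write $p_x=\Pr[\phi(z)=x]$ and $\mu_x(\rho)=\mathbb E[u_\rho(z)\mid\phi(z)=x]$.

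**Problem formulation.** A *portfolio* is a set $\mathcal P\subset\mathbb R$ of at most $\kappa$ points. Its *value* is the expected performance of the best selector that maps into it:
$$V(\mathcal P)=\sum_{x}p_x\max_{\rho\in\mathcal P}\mu_x(\rho).$$
Let $\mathrm{OPT}=\sup_{\mathcal P}V(\mathcal P)$. We call $\mathcal D$ *realizable* if some portfolio has value 1.

A *portfolio rule* receives $M$ independent instances from $\mathcal D$, with their features and complete dual functions, and returns a portfolio $\hat{\mathcal P}$. It may be randomized and has no computational limits. Given $d,\kappa,t$, define
$$v(M)=\inf_{(\mathcal Z,u,\phi)}\ \sup_{\text{rules}}\ \inf_{\text{realizable }\mathcal D}\ \mathbb E\,V(\hat{\mathcal P}).$$
The heights and locations of the steps will be
$$h_1=\frac1{\min\{\kappa,t\}},\qquad h_L=\max\{\kappa^{-1/L},\,t^{-1/(L-1)}\}\ \ (L\ge2),\qquad T_L=\kappa^{1/L}d^{\,1-1/L}.$$

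For comparison, the selector itself cannot be learned from $o(d)$ instances. Let the features be uniform, and give each feature one successful parameter, drawn at random from $[\kappa]$. Any selector trained on $M$ instances then has expected performance at most $M/d+1/\kappa$.

**Road map.** Section 3 states the upper and lower bounds. Section 4 transfers the lower bounds to the selector classes of [2]. Section 5 combines the bounds into the staircase. Full proofs of the results in Section 3 are in the appendices.

## 3 Sample complexity bounds

The first step needs neither realizability nor a sample size that depends on $d$.

**Proposition 1.** *There is a rule that uses $O(\kappa\log(2\kappa t))$ instances and satisfies $\mathbb E\,V(\hat{\mathcal P})=\Omega(h_1)$ whenever $\mathrm{OPT}\ge1/2$.*

All later steps are attained by one rule, which does not depend on $L$.

**Definition 2.** A portfolio is *consistent* if some selector in $\mathcal F$ that maps into it has performance 1 on every training instance.

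If $\mathcal D$ is realizable, a consistent portfolio exists almost surely. The selector that witnesses consistency may overfit badly, but the portfolio still generalizes.

**Theorem 3.** *Let $L\ge2$ be an integer, let $\gamma,\delta\in(0,1)$, and put $\Gamma=\kappa\ln(14Lt/\gamma)+\ln(2/\delta)$. Suppose that*
$$M\ge\frac{16L}{\gamma}\max\{d,\Gamma\}^{1-1/L}\,\Gamma^{1/L}.$$
*Then with probability at least $1-\delta$, every consistent portfolio satisfies*
$$V(\mathcal P)\ge(1-\gamma)\max\{\kappa^{-1/L},\,(Lt)^{-1/(L-1)}\}.$$

*Proof sketch.* At this sample size there are many groups of $L$ instances with a common feature. A consistent portfolio solves each such group with a single parameter, and we show that this property extends to most fresh groups. Suppose the portfolio's best success probability on a feature is $m$. Then it solves a random group with that feature with probability at most $\kappa m^L$. Considering the leftmost parameter that solves the group gives a second bound, $Lt\,m^{L-1}$. Both bounds must be large. ∎

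Our main theorem shows that no rule gains much more until groups of $L+1$ instances appear.

**Theorem 4.** *Let $q$ be a prime, let $L\ge1$ be an integer, and suppose $d\ge\kappa$.*

1. *If $\kappa\ge2q^L$, $\ t\ge2(q^{L-1}+q)+1$, and $M\le T_{L+1}/(700Lq^3)$, then $v(M)\le(L+129)/q$.*
2. *If $\min\{\kappa,t\}\ge2q^{5L}$ and $M\le T_{L+1}/(700Lq^7)$, then $v(M)\le135/q$.*

*Both bounds hold with performance values in $\{0,1\}$.*

*Proof sketch.* There are $q$ candidate portfolios, and each has oracle performance 1. In one of them, the successful parameter is determined by the feature. In the others it is random.

Two instances with a common feature would reveal the useful candidate. We therefore add *heavy* features, which repeat often but have small total probability, and on which the other candidates are predictable too. Their frequencies are chosen so that all candidates have nearly the same collision statistics up to order $L$.

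The useful candidate now fails on some heavy features. To restore realizability we add a common set of parameters, indexed in part 1 by the polynomials of degree less than $L$ over $\mathbb F_q$. An instance specifies a point, and a polynomial succeeds if its graph contains that point. For a heavy feature, the points lie on one polynomial of degree less than $L$, which always succeeds. For any other feature, they lie on a monic polynomial of degree $L$, so every one of these parameters succeeds with probability at most $L/q$. No $L$ instances can distinguish the two cases. ∎

If exact realizability is not required, the polynomials can be dropped and the collision statistics matched to logarithmic order.

**Theorem 5.** *Let $q\ge2$ be an integer, with $d\ge\kappa\ge2q$ and $t\ge2q+1$. There is a triple $(\mathcal Z,u,\phi)$ such that, for every rule using*
$$M\le\frac{d}{700\,q^2\,\lceil\log_2(4q^2d/\kappa)\rceil}$$
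*instances, some distribution has $\mathrm{OPT}\ge1-1/q$ and $\mathbb E\,V(\hat{\mathcal P})\le130/q$.*

## 4 Application of the lower bounds to algorithm selectors

Theorems 4 and 5 apply to all three families of selectors analyzed in [2].

**Corollary 6.** *Theorems 4 and 5 remain true if $\mathcal F$ is replaced by any of the following:*

- *selectors based on linear performance models in $\mathbb R^d$;*
- *selectors based on regression trees with $d$ leaves and one real feature;*
- *Euclidean clustering-based selectors in $\mathbb R^d$.*

*Proof.* Any selector that reads only the feature is a lookup table, so it suffices to represent every table $\tau$. Let $\rho_1,\dots,\rho_\kappa$ be distinct parameters that include the range of $\tau$. Let $\mathbf w_j\in\{0,1\}^d$ be the indicator vector of $\tau^{-1}(\rho_j)$.

For linear models, encode feature $x$ as the $x$th basis vector and use the weights $\mathbf w_j$. For clustering, use the same encoding and the centers $\mathbf w_j/d$. The squared distance to the correct center is at most $1-1/d$, and to any other center it is at least 1. For trees, encode $x$ as a real number and let the $j$th tree predict $\mathbf w_j[x]$. ∎

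## 5 Guarantees for the two-stage procedure

We now combine the bounds. The first corollary is the staircase.

**Corollary 7.** *There are absolute constants $c,C>0$ such that the following holds. Fix $\kappa$, $t$, an integer $L\ge1$, and $\beta\in(1-\frac1L,1-\frac1{L+1})$. For all sufficiently large $d$,*
$$c\,h_L\le v(\lfloor d^\beta\rfloor)\le C\,L\,h_L .$$

*Proof.* For $L=1$, the left inequality is Proposition 1. For $L\ge2$, apply Theorem 3 with $\gamma=\delta=1/2$ and note that $L^{1/(L-1)}\le2$.

The right inequality is trivial if $h_L>1/10$. Otherwise Bertrand's postulate gives a prime $q$ between $1/(10h_L)$ and $1/(5h_L)$. Then $5q^L\le\kappa$ and $5q^{\max\{1,L-1\}}\le t$, so part 1 of Theorem 4 applies. ∎

The same proof locates the steps for every $d\ge\kappa$. Performance $\Omega(h_{L+1})$ is reached with $O(L\log(2Lt))\cdot T_{L+1}$ instances, while $\Omega(h_L^3/L)\cdot T_{L+1}$ instances are needed to exceed $CLh_L$.

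**Corollary 8.** *Fix $\omega\in(0,1)$, and suppose that $k=\min\{\kappa,t\}$ is sufficiently large in terms of $\omega$. For $d$ sufficiently large in terms of $\kappa$, $t$, and $\omega$, the least $M$ with $v(M)\ge\omega$ is $d^{\,1-\Theta(1/\log k)}$. The implied constants depend only on $\omega$.*

*Proof.* Apply Theorem 3 with $\gamma=\delta=(1-\omega)/3$ and with $L=O(\log k)$ so large that $(Lk)^{-1/(L-1)}\ge1-\gamma$. The expected value is then at least $(1-\gamma)^3\ge\omega$. Conversely, fix a prime $q>135/\omega$ and apply part 2 of Theorem 4 with $L=\lfloor\frac15\log_q(k/2)\rfloor$. ∎

**Corollary 9.** *Let $k=\min\{\kappa,t\}\ge5$ and $d\ge\kappa$. There are absolute constants $c,C>0$ such that, whenever*
$$C\kappa\log(\kappa t)\le M\le\frac{c\,d}{k^2\log(kd/\kappa)},$$
*the best expected value that can be guaranteed over distributions with $\mathrm{OPT}\ge1/2$ is $\Theta(1/k)$.*

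*Proof.* Combine Proposition 1 with Theorem 5 for $q=\lfloor(k-1)/2\rfloor$. ∎

By [2], maximizing training performance over $\mathcal F$ comes within any fixed constant of $\mathrm{OPT}$ from $\tilde O(d+\kappa\log t)$ instances. For fixed $\kappa$ and $t$, the flat part of the learning curve in Corollary 9 therefore extends to within logarithmic factors of the sample size at which both stages can be solved.

## 6 Conclusions

We showed that the complexity of the selector is a statistical cost of choosing the portfolio, even if the selector is later trained on unlimited data. For finite feature spaces and realizable distributions, this cost can be traded against performance along a staircase. Without realizability, only logarithmic factors in $d$ can be saved.

Three questions remain. The heights of the steps are determined only up to a factor $O(L)$. Finding a consistent portfolio is a hitting set problem, and we do not claim an efficient algorithm for it. Finally, our lower bounds transfer to linear models, trees, and clusterings, but Theorem 3 relies on repeated feature values. It would be interesting to know which classes over continuous features admit a similar saving.

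## A Proofs of the upper bounds from Section 3

Both appendices use the standard fact that a Poisson variable with integer mean $j$ is at least $j$ with probability at least $1/2$.

### A.1 Proof of Proposition 1

Fix a portfolio $\mathcal P^*$ with $V(\mathcal P^*)\ge3/8$. Draw $n=16\kappa$ instances. The common refinement of their pieces has at most $nt$ cells. Let $Q$ contain one point from each cell. For $\rho\in\mathcal P^*$, let $\rho'$ be the point of $Q$ in the cell of $\rho$.

Take a fresh instance $z$, and consider the $n+1$ pieces that contain $\rho$, one from each instance. If $u_{\rho'}(z)\ne u_\rho(z)$, the piece of $z$ does not contain the intersection of the other $n$ pieces. At most two of the pieces have this property, one for each side of $\rho$. By exchangeability, the event has probability at most $2/(n+1)$. Hence $\mathcal P'=\{\rho':\rho\in\mathcal P^*\}$ satisfies $\mathbb E\,V(\mathcal P')\ge3/8-1/8=1/4$.

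If $t\le\kappa$, return a uniformly random subset of $Q$ of size $\min\{\kappa,|Q|\}$. It contains any given point of $Q$ with probability at least $1/(16t)$. Its expected value is therefore at least $1/(64t)$.

If $\kappa<t$, draw $O(\kappa\log(2\kappa t))$ new instances and return the single point of $Q$ with the best average performance. With probability at least $1/8$ we have $V(\mathcal P')\ge1/8$, and then some point of $Q$ has mean performance at least $1/(8\kappa)$. Apply multiplicative Chernoff bounds at the threshold $1/(16\kappa)$, with a union bound over $Q$. With probability at least $1/2$, the returned point has mean performance at least $1/(32\kappa)$. ∎

### A.2 Proof of Theorem 3

Let $\eta=\max\{\kappa^{-1/L},(Lt)^{-1/(L-1)}\}$. Say that a set $I\subseteq\mathbb R$ *solves* instances $z_1,\dots,z_L$ if a single $\rho\in I$ has $u_\rho(z_i)=1$ for all $i$. Let $c_x(I)$ be the probability that $I$ solves $L$ independent instances conditioned on having feature $x$. Put $c(I)=\sum_xp_xc_x(I)$.

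**Step 1: every portfolio satisfies $c(\mathcal P)\le V(\mathcal P)/\eta$.** Fix $x$ and let $m=\max_{\rho\in\mathcal P}\mu_x(\rho)$. Each $\rho\in\mathcal P$ has performance 1 with conditional probability at most $m$. Thus $c_x(\mathcal P)\le\kappa m^L$.

Next, suppose $\mathcal P$ solves $z_1,\dots,z_L$. Let $\rho$ be its least element that does so, and let $I_i$ be the piece of $z_i$ containing $\rho$. Then $\rho=\min(\mathcal P\cap I_i)$ for some $i$. Otherwise the predecessor of $\rho$ in $\mathcal P$ would lie in every $I_i$ and would also solve the instances.

Given $z_i$, at most $t$ points are the least element of $\mathcal P$ in one of its pieces. Each of them succeeds on the other $L-1$ instances with probability at most $m^{L-1}$. Thus $c_x(\mathcal P)\le Lt\,m^{L-1}$.

Since $c_x(\mathcal P)\le1$, it is at most its own $L$th and $(L-1)$st roots. The two bounds therefore give $c_x(\mathcal P)\le m/\eta$. Averaging over $x$ completes the step.

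**Step 2: reduction to finitely many sets.** Let $\nu(I)$ be the expected number of breakpoints of a random dual function that lie in $I$. This measure has total mass at most $t$. Cutting at its quantiles gives at most $2\kappa Lt/\gamma$ points such that every remaining open interval has mass at most $\gamma/(2\kappa L)$. The points and the open intervals partition $\mathbb R$ into at most $5\kappa Lt/\gamma$ cells.

Let $\mathcal P^+$ be the union of the cells that meet $\mathcal P$. There are at most $(14Lt/\gamma)^\kappa$ such sets. If $\mathcal P^+$ solves $L$ instances and $\mathcal P$ does not, one of the instances has a breakpoint in one of at most $\kappa$ open cells. When $x$ is drawn from $p$, each instance has law $\mathcal D$, so $c(\mathcal P^+)\le c(\mathcal P)+\gamma/2$. By Step 1,
$$V(\mathcal P)<(1-\gamma)\eta\quad\Longrightarrow\quad c(\mathcal P^+)<1-\gamma/2 .$$

**Step 3: refuting one set.** Fix $I=\mathcal P^+$ with $c(I)<1-\gamma/2$. A sample *refutes* $I$ if it contains $L$ instances with a common feature that $I$ does not solve. In that case no portfolio contained in $I$ is consistent.

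Consider a sample of size $\mathrm{Poisson}(M/2)$. Put $\Delta=\max\{d,2\Gamma\}$ and $\sigma=\gamma/(4\Delta)$. Using independent randomness, split each feature $x$ into $\lfloor p_x/\sigma\rfloor$ bins of probability $\sigma$ and one remainder. The remainders have total probability at most $\gamma/4$. Hence
$$\sum_x\lfloor p_x/\sigma\rfloor\,(1-c_x(I))\ge\frac{\gamma/2-\gamma/4}{\sigma}=\Delta .$$

Let $y=(2\Gamma/\Delta)^{1/L}\le1$. The bin counts are independent Poisson variables with mean $M\sigma/2$, and the hypothesis on $M$ gives $M\sigma/2\ge Ly$. Keeping each point of a $\mathrm{Poisson}(L)$ sample with probability $y$ shows that
$$\Pr[\mathrm{Poisson}(Ly)\ge L]\ge y^L/2=\Gamma/\Delta .$$
So a bin of feature $x$ refutes $I$ with probability at least $(\Gamma/\Delta)(1-c_x(I))$, independently of the other bins. The probability that $I$ is not refuted is at most $e^{-\Gamma}$.

A union bound over the sets of Step 2 gives failure probability at most $\delta/2$. Finally, couple the Poisson sample and the training set as prefixes of one sequence. The Poisson sample is longer with probability at most $e^{-M/6}\le\delta/2$. ∎

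## B Proofs of the lower bounds from Section 3

We prove Theorems 4 and 5 with one construction.

### B.1 Two lemmas

An *$(L,K,\theta)$-code* over $\mathbb F_q$ consists of vectors $\mathbf v_1,\dots,\mathbf v_\ell\in\mathbb F_q^K$ and a word $s\in\mathbb F_q^\ell$ with two properties:

- Any $L$ or fewer of the vectors, with distinct indices, are linearly independent.
- For every $\mathbf r\in\mathbb F_q^K$, the equation $\mathbf r\cdot\mathbf v_i=s_i$ holds for at most $\theta\ell$ indices $i$.

**Lemma 10.** *For every prime $q$ and every $L\ge1$, there are an $(L,L,L/q)$-code and an $(L,5L,6/q)$-code.*

*Proof.* For the first, index by $i\in\mathbb F_q$ and take $\mathbf v_i=(1,i,\dots,i^{L-1})$ and $s_i=i^L$. Independence follows from the Vandermonde determinant, and a monic polynomial of degree $L$ has at most $L$ roots.

The second is the Gilbert–Varshamov argument. Let $\ell=Lq^2$ and choose the vectors at random. There are at most $(eq^3)^L<q^{5L}$ nontrivial linear combinations with at most $L$ terms, and each vanishes with probability $q^{-5L}$. So some choice has the first property. Now choose $s$ at random. For each $\mathbf r$, the number of agreements is binomial with mean $Lq$, and it reaches $6Lq$ with probability at most $(e/6)^{6Lq}<2^{-6Lq}$. There are only $q^{5L}\le2^{5Lq}$ choices of $\mathbf r$. ∎

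**Lemma 11.** *Let $J\ge1$ be an integer, let $a\ge1$, and put $w_k=ak^2$ for $1\le k<J$. There are reals $c_k$ such that*
$$\sum_kc_kw_k^{m-2}=1\quad(2\le m\le J),\qquad\sum_k\frac{|c_k|}{w_k}\le\frac4a .$$

*Proof.* There is nothing to prove for $J=1$. Otherwise take the Lagrange coefficients $c_k=\prod_{j\ne k}(1-w_j)/(w_k-w_j)$. They satisfy $\sum_kc_kf(w_k)=f(1)$ for every polynomial $f$ of degree at most $J-2$. Moreover,
$$|c_k|\le\prod_{j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2\,((J-1)!)^2}{(J-1-k)!\,(J-1+k)!}\le2 .$$
The second claim follows from $\sum_k k^{-2}\le2$. ∎

### B.2 The construction

For Theorem 4, fix the appropriate $(L,K,\theta)$-code from Lemma 10 and set
$$n=q^K,\qquad J=L,\qquad\xi=\left(\frac{\kappa}{4qnd}\right)^{1/(L+1)}.$$
For Theorem 5, omit everything below that involves the code, and set
$$n=q,\qquad\theta=1/q,\qquad J=\lceil\log_2(4q^2d/\kappa)\rceil,\qquad\xi=1/2 .$$

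Let $B=\lfloor\kappa/(2n)\rfloor\ge1$, so that $2nB\le\kappa\le4nB$. We use $d'=Bd_0\ge d/2$ features, divided into $B$ blocks of size $d_0=\lfloor d/B\rfloor\le4nd/\kappa$. Put $a=16q^2$ and $\lambda=\xi/(2eaJ)$. In every case,
$$\xi\le\tfrac12,\qquad d_0\,\xi^{J+1}\le\tfrac1q,\qquad\lambda\le\tfrac1q,\qquad M\le\frac{\xi d}{350q^2J}\le\frac{\lambda d'}2. \tag{1}$$
For the bound on $M$ in Theorem 4, note that $\xi d\ge T_{L+1}/(2q)$ when $K=L$, and $\xi d\ge T_{L+1}/(2q^5)$ when $K=5L$.

**Parameters and instances.** Performance depends only on $\lfloor\rho\rfloor$, so we treat parameters as integers. Block $b$ owns sets $A_{b,1},\dots,A_{b,q}$ of $n$ integers each, with elements labeled by $[n]$. It also owns a set $R_b$ of $n$ integers labeled by $\mathbb F_q^K$. All these sets are disjoint.

An instance is a tuple $z=(x;\,y_1,\dots,y_q;\,i,\zeta)$, where $x=\phi(z)$, $y_g\in[n]$, $i\in[\ell]$, and $\zeta\in\mathbb F_q$. If $x$ is in block $b$, the parameters with performance 1 are

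- the element $y_g$ of $A_{b,g}$, for each $g\in[q]$, and
- the elements $\mathbf r$ of $R_b$ with $\mathbf r\cdot\mathbf v_i=\zeta$.

All others have performance 0. The dual function has at most $2(q+q^{K-1})+1$ pieces, or $2q+1$ without the code. Under the hypotheses of each theorem, this is at most $t$.

**A random distribution.** Draw $g_b\in[q]$ uniformly and independently for each block. Take $w_k,c_k$ from Lemma 11, and write $c_k^\pm=\max\{\pm c_k,0\}$. Given $g_b$, each feature in block $b$ independently receives a weight and a type:

- With probability $1/2$, it is *light*, with weight 1 and type $g_b$.
- For each $k$, with probability $c_k^-/(2w_k^2)$, it is *heavy*, with weight $w_k$ and type $g_b$.
- For each $k$ and each $g\ne g_b$, with probability $c_k^+/(2w_k^2)$, it is *heavy*, with weight $w_k$ and type $g$.
- Otherwise it has weight 0.

By Lemma 11, the heavy cases contribute at most $2q/a=1/(8q)$ to the expected weight of a feature. In particular, these probabilities are valid.

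Each feature also receives independent uniform secrets $\alpha_x\in[n]$ and $\mathbf r_x\in\mathbb F_q^K$. To draw from $\mathcal D$, choose $x$ with probability proportional to its weight. Set $y_g=\alpha_x$ if $g$ is the type of $x$. Draw the other $y_g$ and the index $i$ uniformly and independently. Finally, set
$$\zeta=\begin{cases}\mathbf r_x\cdot\mathbf v_i&\text{if $x$ is heavy,}\\ \mathbf r_x\cdot\mathbf v_i+s_i&\text{if $x$ is light.}\end{cases}$$

Let $\mathcal G$ be the event that at least $d'/2$ features are light and the heavy features have total weight at most $d'/(2q)$. The first condition holds with probability at least $1/2$. By Markov's inequality, the second fails with probability at most $1/4$. Hence $\Pr[\mathcal G]\ge1/4$. On $\mathcal G$, the heavy features have total probability at most $1/q$ under $\mathcal D$.

**Values of portfolios.** The portfolio $\bigcup_b(A_{b,g_b}\cup R_b)$ has $2nB\le\kappa$ points. Its value is 1: map a light feature $x$ to the element $\alpha_x$ of $A_{b,g_b}$, and a heavy feature to the element $\mathbf r_x$ of $R_b$. So $\mathcal D$ is realizable. Without the code, $\bigcup_bA_{b,g_b}$ has value at least $1-1/q$ on $\mathcal G$.

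Call the element $\alpha_x$ of $A_{b,g_b}$ the *target* of the light feature $x$. Every other parameter has $\mu_x(\rho)\le\theta$. Indeed, the success probability is $1/n\le\theta$ in $A_{b,g}$ for $g\ne g_b$. In $R_b$, success means $(\mathbf r-\mathbf r_x)\cdot\mathbf v_i=s_i$, which has probability at most $\theta$. All remaining parameters fail.

Let $\mathrm{hit}(\mathcal P)$ be the number of light features whose target lies in $\mathcal P$. On $\mathcal G$, every portfolio satisfies
$$V(\mathcal P)\le\frac1q+\theta+\frac{2\,\mathrm{hit}(\mathcal P)}{d'}. \tag{2}$$

### B.3 The sample hides the useful set

In the *Poisson experiment*, a feature of weight $w$ independently generates $\mathrm{Poisson}(\lambda w)$ instances. The data of different blocks are then independent.

**Lemma 12.** *For every block $b$ and all $g,g'\in[q]$, the laws of the block's data given $g_b=g$ and given $g_b=g'$ are at total variation distance at most $3/q$.*

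*Proof.* Given $g_b$, the $d_0$ features of the block generate independent data. By (1), it suffices to prove the bound $3\xi^{J+1}$ for a single feature.

First we remove the shift $s_i$ from the definition of $\zeta$. Suppose a light feature generates at most $L$ instances, and condition on their indices $i$. At distinct indices, the values $\mathbf r_x\cdot\mathbf v_i$ are independent and uniform, so the shift does not change their joint law. Removing it therefore changes each of the two laws by at most
$$\tfrac12\Pr[\mathrm{Poisson}(\lambda)>L]\le\tfrac12\lambda^{L+1}\le\tfrac12\xi^{J+1}.$$
This step is not needed for Theorem 5.

Without the shift, the law of a feature's data is determined by its count $j$ and its type. If $j\le1$, the type is irrelevant, because $\alpha_x$ is uniform. It thus suffices to compare the laws of the pair (count, type), with the type erased when $j\le1$.

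The law of the weight does not depend on $g_b$, so neither does the law of the count. The two laws therefore differ only at pairs with $j\ge2$ and type $g$ or $g'$. Write $\pi_j(w)=e^{-\lambda w}(\lambda w)^j/j!$. The differences at these pairs are $\pm D_j$, where
$$2D_j=\pi_j(1)-\sum_k\frac{c_k}{w_k^2}\pi_j(w_k)=\sum_{m\ge j}\frac{(-1)^{m-j}\lambda^m}{j!\,(m-j)!}\Big(1-\sum_kc_kw_k^{m-2}\Big).$$
By Lemma 11, the last factor vanishes for $2\le m\le J$. For $m>J$, its absolute value is at most $1+(4/a)(aJ^2)^{m-1}\le2(aJ^2)^m$. Using $\sum_j1/(j!\,(m-j)!)\le2^m/m!$ and $m!\ge(m/e)^m$, the total variation distance is at most
$$\sum_{j\ge2}|D_j|\le\sum_{m>J}\frac{(2\lambda aJ^2)^m}{m!}\le\sum_{m>J}\Big(\frac{\xi J}{m}\Big)^m\le2\xi^{J+1}.$$
Adding the two errors from removing the shift proves the lemma. ∎

### B.4 Proof of Theorems 4 and 5

Fix a rule. In the Poisson experiment, order the instances at random and let $\tilde{\mathcal P}$ be the rule's output on the first $M$. If there are fewer than $M$ instances, let $\tilde{\mathcal P}$ be empty.

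By Lemma 12 and the independence of the blocks, conditioning on $g_b=g$ changes the law of all the data by at most $3/q$ in total variation. Since $|A_{b,g}|=n$,
$$\mathbb E\,|\tilde{\mathcal P}\cap A_{b,g_b}|\le\frac1q\sum_{g=1}^q\mathbb E\,|\tilde{\mathcal P}\cap A_{b,g}|+\frac{3n}q .$$
The sum of the right-hand side over $b$ is at most $(\kappa+3nB)/q\le7nB/q$.

In expectation, at most $\lambda d'$ light features appear in the data. If a feature does not appear, its secret $\alpha_x$ is uniform and independent of $\tilde{\mathcal P}$, of the indices $g_b$, and of the weights. Therefore
$$\mathbb E\,\mathrm{hit}(\tilde{\mathcal P})\le\lambda d'+\frac{d_0}{n}\cdot\frac{7nB}q\le\frac{8d'}q .$$

It remains to return to samples of size $M$. Fix any outcome of the construction in $\mathcal G$. By (1), the total number of instances is Poisson with mean at least $\lambda d'/2\ge M$, so it is at least $M$ with probability at least $1/2$. Conditioned on this, the first $M$ instances have law $\mathcal D^M$. Hence
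$$\mathbb E[\mathrm{hit}(\hat{\mathcal P})\mid\mathcal G]\le\frac{2\,\mathbb E\,\mathrm{hit}(\tilde{\mathcal P})}{\Pr[\mathcal G]}\le\frac{64d'}q .$$
By (2), $\mathbb E[V(\hat{\mathcal P})\mid\mathcal G]\le\theta+129/q$, so some fixed distribution arising in $\mathcal G$ satisfies this bound. Taking $\theta=L/q$ and $\theta=6/q$ gives the two parts of Theorem 4, and taking $\theta=1/q$ gives Theorem 5. ∎
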